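# First-UIP Clause Learning with a Constant Branching Polarity Does Not Polynomially Simulate Resolution

Claude

*Autonomous unpublished manuscript*

## Abstract

A branching sequence tells a clause learning solver which variable to branch on and which value to try. With restarts and perfect choices of both, the solver polynomially simulates resolution. This paper asks whether the choice of value is needed on unsatisfiable formulas, and shows that it is for the standard 1UIP learning scheme, with or without clause minimization. We give 4-CNF formulas in $N$ variables that have Davis-Putnam refutations of linear size and width 5, but need $2^{\Omega(\sqrt N)}$ conflicts if every decision sets its variable to FALSE. The solver may choose variables, propagation order, restarts and deletions of learned clauses freely. We assume that it completes unit propagation before each decision and does no preprocessing or inprocessing. In the same model we prove a strict hierarchy: for every $k$, allowing $k+1$ simultaneous decisions against the default value can be exponentially better than allowing $k$. Finally, a variant of the formulas stays hard for 1UIP but has linear size constant-polarity proofs under the rel-sat scheme with a suitable propagation order.

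## 1. Introduction

Each decision of a clause learning SAT solver has two parts, a variable and a value. If both are chosen perfectly and restarts are unlimited, any asserting learning scheme polynomially simulates general resolution, RES (Pipatsrisawat & Darwiche, 2011; Atserias, Fichte, & Thurley, 2011). On an unsatisfiable formula the choice of value looks harmless, since both values must be refuted eventually. For DPLL without learning it provably is harmless (Li et al., 2020).

Beame, Kautz, and Sabharwal (2004) built both parts into their notion of a *branching sequence*, a list of literals to be set to FALSE. They remarked that the signs can help even on unsatisfiable formulas, by bringing useful learned clauses forward. Yet their sequences for proof trace extensions, pebbling formulas and ordering formulas consist entirely of positive literals. Every one of those decisions sets a variable to FALSE. Early versions of MiniSat did the same (Eén & Sörensson, 2003), as does the deterministic solver recently shown to refute the ordering formulas efficiently (Samar, Vinyals, & Ganesh, 2026). Given restarts and a perfect choice of variables, are the signs ever needed?

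Known lower bounds for branching heuristics on unsatisfiable formulas concern the choice of *variable*. Clause learning fails to simulate RES if it branches only on circuit inputs (Järvisalo & Junttila, 2009), uses a VSIDS-like heuristic (Vinyals, 2020), or combines a fixed variable order with the decision learning scheme (Mull, Pang, & Razborov, 2020). Li et al. (2020) consider static values together with a static variable order, and random values on satisfiable formulas.

The closest results about signs are the separations of negative and semantic resolution from RES (Buresh-Oppenheim & Pitassi, 2007) and of $d$-way from 2-way branching in constraint satisfaction (Hwang & Mitchell, 2005). These do not answer our question. A 1UIP solver learns clauses with literals of both signs however it branches, and we will see that semantic resolution does not simulate it.

This paper shows that for 1UIP the signs can make an exponential difference. We construct formulas with linear size, constant width Davis-Putnam refutations that are exponentially hard when all decisions have one prescribed value (Theorem 2). To our knowledge this is the first such bound for 1UIP with unrestricted variable selection and restarts. By the bounded-width theorem of Atserias et al. (2011), a frequently restarting solver that picks variables and values *at random* refutes the same formulas in polynomial time with good probability. A perfect choice of variables with a constant value can therefore lose exponentially to blind guessing.

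The lower bound holds for every scheme that never resolves past the first unique implication point of any decision level. It assumes that unit propagation is completed before each decision and that clauses are added only by conflict analysis. Within this model we also determine how much freedom our formulas need. For every $k$, one version is hard with $k$ simultaneous decisions against the default and easy with $k+1$ (Theorem 3). Another is hard for both constant values and for almost every static assignment of values (Corollary 1). The restriction on the scheme cannot be dropped from our lower bound: with constant polarity, rel-sat can be exponentially better than 1UIP (Theorem 4).

The idea is to attach an easy pebbling formula to a hard formula $H$. With constant polarity, the solver can use a source clause of the pebbling formula only after making a decision in nearly every column of the pebbling graph. Each such decision assigns a variable of $H$, so a conflict in $H$ always comes first. That conflict depends on the last decision through a single literal of $H$. The 1UIP analysis stops at or before this literal and learns nothing about the pebbling formula. Useful clauses that never enter a conflict appear in the work of Järvisalo and Junttila (2009), and a hard subformula serves as a trap in that of Vinyals (2020). Here both effects are obtained with no control over the variables chosen.

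## 2. Preliminaries

A clause is a set of literals with no complementary pair, and $\Lambda$ is the empty clause. The number of clauses of $F$ is $|F|$. Under a partial assignment, a clause is *unit* if one of its literals is unassigned and all the others are FALSE.

### 2.1 Resolution

We write $\mathcal C_S(F)$ for the size of the shortest refutation of $F$ in a proof system $S$. For RES, size is the number of clauses and *width* is the largest number of literals in a clause. A refutation is *Davis-Putnam* if the variables resolved on along every path respect one fixed order. For a total assignment $\alpha$, an *$\alpha$-refutation* has a premise falsified by $\alpha$ in every step. *Semantic resolution* allows any $\alpha$. Following Beame et al. (2004), $S$ is *natural* if $\mathcal C_S(F|_\rho)\le \mathcal C_S(F)$ for all restrictions $\rho$. Both RES and semantic resolution are natural.

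**Proposition 1 (Chvátal & Szemerédi, 1988).** *For all large $n$ there is an unsatisfiable formula $H_n$ with $n$ variables and $O(n)$ clauses, each with exactly three literals, such that $\mathcal C_{\mathsf{RES}}(H_n)=2^{\Omega(n)}$.*

### 2.2 Linked Pebbling Formulas

We use a variant of the pebbling formulas of Ben-Sasson, Impagliazzo, and Wigderson (2004). The graph has a node $(t,c)$, in *row* $t$ and *column* $c$, for $1\le c\le t\le m$. The target is $(1,1)$ and the sources form row $m$. For $t<m$, the predecessors of $(t,c)$ are $(t+1,c)$ and the *diagonal* node $(t+1,t+1)$.

**Definition 1.** Let $m\ge3$ and $k\ge0$. Each node $(t,c)$ has two *blocks* $B(t,c,0)$ and $B(t,c,1)$ of fresh variables, called *labels*. A block has $k+1$ labels if $t<m$, and $k+2$ labels if $t=m$. The labels of $B(t,c,a)$ have *type* $(c,a)$. Let $P(t,c)$ be the disjunction of all labels of $(t,c)$. The formula $T_{m,k}$ consists of:

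- *target clauses* $(\neg p)$, for each label $p$ of $(1,1)$;
- *precedence clauses* $(\neg u\vee\neg w\vee\bigvee B(t,c,a))$, for $c\le t<m$, $a\in\{0,1\}$, $u\in B(t+1,c,a)$, and each label $w$ of $(t+1,t+1)$;
- *source clauses* $P(m,c)$, for $1\le c\le m$.

**Definition 2.** Let $H$ be a CNF formula whose clauses over $x_1,\dots,x_n$ are already unsatisfiable. It may have further variables. Put $m=3n$, and let
$$\lambda(c,1)=x_{\lceil c/3\rceil},\qquad \lambda(c,0)=\neg x_{\lceil c/3\rceil}.$$
The *linked pebbling formula* $F_k(H)$ consists of $H$, $T_{m,k}$, and a *link clause* $(\neg y\vee\lambda(\kappa))$ for every type $\kappa$ and every label $y$ of type $\kappa$.

Thus each $x_i$ is linked to three columns. For $c\le t<m$ and $u\in B(t+1,c,a)$, define
$$Q(u)=\Big(\neg u\vee\bigvee B(t,c,a)\Big).$$

**Proposition 2.** *$T_{m,k}$ has a Davis-Putnam refutation of size $O(m^2(k+1)^2)$. For $k=0$ its width is at most 5.*

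*Proof.* Proceed through $t=m-1,\dots,1$. Resolving $P(t+1,t+1)$ with precedence clauses, on each of its labels in turn, gives $Q(u)$ for any non-diagonal label $u$ of row $t+1$. Resolving $P(t+1,c)$ with these clauses gives $P(t,c)$. Finally, $P(1,1)$ and the target clauses give $\Lambda$. Every path respects the order that lists the rows from $m$ to 1, with the diagonal labels first in each row. Each node costs $O((k+1)^2)$ steps. For $k=0$, the widest clause consists of three source labels and the two literals of some $Q(u)$. □

## 3. A Formal Framework for Branching with a Fixed Phase

Since restarts are unlimited, we can describe a run one conflict at a time.

### 3.1 Trails and Clause Learning Proofs

**Definition 3.** A *trail* for a clause set $K$ is a sequence of literals on distinct variables, viewed as a partial assignment. Each literal is either a *decision* or is *implied* by a *reason*, a clause of $K$ that contains it and whose other literals are FALSE earlier on the trail. Trails are *greedy*: immediately before a decision, no clause of $K$ is unit or falsified. The *level* of a literal is the number of decisions up to and including it.

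A *conflict* is a trail together with a clause $D_0\in K$ that it falsifies. An *analysis* of the conflict is a sequence $D_0,\dots,D_r$. Each $D_{i+1}$ is the resolvent of $D_i$ with the reason of an implied literal $\ell_i$ such that $\neg\ell_i\in D_i$, and the *pivots* $\ell_i$ are taken in reverse trail order. The trail falsifies every $D_i$. The clause $D_r$ is *learned*.

**Definition 4.** A *clause learning proof* of $F$ is a sequence of conflicts, each but the last with an analysis. Each trail is a trail for a set consisting of $F$ and any of the previously learned clauses. The last trail has no decisions.

The conflicts of a standard backjumping solver form such a proof, whatever its variable selection, propagation order, restarts and deletion of learned clauses. Our upper bounds keep all learned clauses and restart after each conflict. We count conflicts. On $N$ variables, the branching sequence that spells out a proof has at most $N$ literals per conflict.

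### 3.2 Learning Schemes

A scheme is *asserting* if its learned clause has exactly one literal from the last level of the trail. The *1UIP* scheme resolves on the latest literal of the clause until this first happens (Zhang et al., 2001). The *rel-sat* scheme continues until all implied literals of the last level are gone (Bayardo & Schrag, 1997).

**Definition 5.** An analysis is *UIP-bounded* if, whenever $\ell_i$ has positive level, $D_i$ contains the negation of an earlier literal of the same level. A proof is UIP-bounded if all its analyses are.

The 1UIP scheme is UIP-bounded. So are the 2UIP and all-UIP schemes, which apply the same stopping rule to further levels.

Minimizing a 1UIP clause $D$ to a subclause $D'$ (Sörensson & Biere, 2009) also preserves the property. In minimization, every backward chain of reasons from a pivot reaches level 0 or a literal whose negation is in $D'$. By greediness, the reason of an implied literal of positive level involves an earlier literal of the same level. Following such literals leads to one whose negation is in $D'$, and hence in every clause between $D$ and $D'$.

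### 3.3 Phases and Discrepancies

**Definition 6.** A *phase* is a total assignment $\alpha$. A decision is a *discrepancy* if $\alpha$ falsifies it. A proof is *$(\alpha,k)$-limited* if each of its trails has at most $k$ discrepancies.

The term is borrowed from limited discrepancy search (Harvey & Ginsberg, 1995). The limit applies to each trail separately, so for $k\ge1$ the total number of discrepancies is unrestricted.

We write $\mathbf 1$ and $\mathbf 0$ for the all-TRUE and all-FALSE phases. Pebbling is easier to read with $\mathbf 1$, so we state our results for it. Negating variables in the formula transfers them to $\mathbf 0$, or to any other phase prescribed in advance.

## 4. Fixed Phase and Natural Refinements of RES

We begin with what a fixed phase can do. A *propagation refutation* of $F$ is a sequence of clauses $C_1,\dots,C_s=\Lambda$ such that setting the literals of $C_i$ to FALSE gives a conflict by unit propagation on $F\cup\{C_1,\dots,C_{i-1}\}$. The next lemma is the absorption argument of Pipatsrisawat and Darwiche (2011) and Atserias et al. (2011), with the signs of the decisions tracked.

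**Lemma 1.** *Let $F$ have $N$ variables and a propagation refutation of length $s$ in which each clause has at most $k$ literals satisfied by $\alpha$. For any asserting scheme and any propagation order, $F$ has an $(\alpha,k)$-limited proof with at most $sN^2+1$ conflicts.*

*Proof.* Say that $K$ *absorbs* a nonempty clause $C$ if, for each $\ell\in C$, falsifying $C\setminus\{\ell\}$ and propagating on $K$ yields $\ell$ or a conflict. This is preserved when clauses are added. If a partial assignment leaves no clause of $K$ unit or falsified, it leaves no absorbed clause unit or falsified either. Hence, once the current set $K\supseteq F$ absorbs $C_1,\dots,C_{i-1}$, falsifying $C_i$ gives a conflict by propagation on $K$. If $C_i=\Lambda$, this finishes the proof.

Otherwise fix $\ell\in C_i$. Suppose that falsifying $C_i\setminus\{\ell\}$ and propagating gives a conflict-free assignment $\rho$ not containing $\ell$. Then $\ell$ is unassigned in $\rho$, because falsifying all of $C_i$ gives a conflict. Set the literals of $C_i\setminus\{\ell\}$ to FALSE by decisions, propagating after each and skipping those already assigned. This builds exactly $\rho$. Now decide $\neg\ell$ and reach a conflict.

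The learned clause is unit under $\rho$. So the same assumptions now propagate to a larger assignment or to a conflict. After at most $N$ repetitions the absorption condition holds for $\ell$, and after at most $N^2$ conflicts $C_i$ is absorbed. All decisions are negations of literals of $C_i$, so each trail has at most $k$ discrepancies. □

**Proposition 3.** *With any asserting scheme, $(\alpha,0)$-limited proofs polynomially simulate $\alpha$-refutations.*

*Proof.* Let $C$ be a derived clause of an $\alpha$-refutation that is falsified by $\alpha$. Follow the premises satisfied by $\alpha$ back from $C$ to an initial clause $A$. Each step on this path removes a literal $\ell_j$ satisfied by $\alpha$, using a clause $E_j$ falsified by $\alpha$. No literal falsified by $\alpha$ is removed along the path. So $C$ contains each $E_j\setminus\{\neg\ell_j\}$ and all literals of $A$ other than the $\ell_j$. After $C$ is falsified, the $E_j$ give a conflict or propagate every $\neg\ell_j$, which falsifies $A$. The clauses falsified by $\alpha$ therefore form a propagation refutation, and Lemma 1 applies. □

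The converse fails, by an argument in the style of the proof trace extension of Beame et al. (2004).

**Proposition 4.** *Let $F$ be unsatisfiable with $N$ variables. Obtain $F^+$ by adding, for each variable $y$, a clause $(\neg t_y\vee\neg y)$ with $t_y$ new. Then $F^+$ has a $(\mathbf 1,0)$-limited 1UIP proof with at most $N^2\mathcal C_{\mathsf{RES}}(F)+1$ conflicts, while $\mathcal C_S(F^+)\ge\mathcal C_S(F)$ for every natural $S$.*

*Proof.* A RES refutation is a propagation refutation, so Lemma 1 with $k=N$ gives a 1UIP proof of $F$ within the stated bound. In its trails, replace each decision $\neg y$ by the decision $t_y$ followed by the implied literal $\neg y$. Insert the implied literal $\neg t_y$ after each occurrence of $y$. The conflicts and their analyses are unchanged. For the second claim, set every $t_y$ to FALSE. □

In particular, the separation of Buresh-Oppenheim and Pitassi (2007) shows that semantic resolution does not simulate constant-polarity 1UIP. More generally, any natural system that simulates it simulates RES. Our lower bound must therefore work with the trails themselves.

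## 5. Fixed Phase and General Resolution

Fix $F=F_k(H)$. Call a clause *inner* if it has a resolution derivation from the target and precedence clauses, and *outer* if it has one from $H$. These initial clauses are themselves inner and outer, respectively. An *$H$-literal* is a literal on a variable of $H$. We will show that the solver learns only inner and outer clauses and never uses a source clause.

**Lemma 2.** *Let $D$ be an inner clause.*

1. *$D$ contains a negated label. If it contains a label of type $\kappa$ positively, it also contains a negated label of type $\kappa$.*
2. *Suppose $D$ contains a negated label of row $m$, and at most $k$ positive labels from each block. Then $D$ contains a negated label from every column.*

*Proof.* Fix a derivation of $D$ in which every clause is used. Part 1 holds for target and precedence clauses. Consider a step that resolves $D_1\ni y$ with $D_2\ni\neg y$. By induction, $D_1$ has a negated label of the same type as $y$. This literal is not $\neg y$, so it survives in the resolvent. Hence the types occurring negatively in the resolvent are exactly those occurring negatively in $D_1$ or $D_2$. This proves part 1. It also shows that *every type occurring negatively in an initial clause of the derivation occurs negatively in $D$*.

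For part 2, set the labels that occur positively in $D$ to FALSE and all other labels to TRUE. This falsifies $D$. It leaves a TRUE label in every block, so it satisfies all precedence clauses. The derivation must therefore use a target clause, which lies in row 1 and has a negated label from column 1. The derivation also uses a clause that mentions row $m$.

The initial clauses of the derivation are connected under the relation of sharing a variable, since the two premises of each step share the variable resolved on. So for each $d$ with $2\le d\le m$, one of them mentions both a row less than $d$ and a row at least $d$. It is a precedence clause with $t=d-1$, and its literal $\neg w$ is from column $d$. By the italicized statement, $D$ has a negated label from every column. □

Call a clause set $K\supseteq F$ *separated* if each clause of $K\setminus F$ is inner or outer. Call a trail *admissible* if its decisions set at most $k$ labels of each block to FALSE. Admissibility puts no restriction on decisions on the variables of $H$.

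**Lemma 3.** *Let $\tau$ be an admissible trail for a separated set $K$.*

1. *If a label is TRUE on $\tau$, then it or an earlier label of the same type was set to TRUE by a decision.*
2. *An $H$-literal whose reason is a link clause has positive level and is the first $H$-literal of that level.*
3. *If a label of type $\kappa$ is TRUE on $\tau$, then $\lambda(\kappa)$ is not FALSE on $\tau$.*
4. *No source clause is a reason on $\tau$, and none is unit or falsified under $\tau$.*

*Proof.* We use induction on the length of $\tau$. Every prefix of $\tau$ is an admissible trail. By part 4 for the proper prefixes, no source clause is a reason on $\tau$.

*Part 1.* The reason of a TRUE label contains that label positively and is not a source clause, so it is inner. By Lemma 2 it contains a negated label of the same type, which was TRUE earlier. Repeat until a decision is reached.

*Part 2.* Suppose the $H$-literal $\ell$ is implied by a link clause. By part 1, an earlier decision set to TRUE a label $y$ whose link clause is $(\neg y\vee\ell)$. This clause is unit from that decision until $\ell$ is placed, so no decision lies between them. We conclude:

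> (∗) An $H$-literal implied by a link clause equals $\lambda(\kappa)$, where the decision of its level sets a label of type $\kappa$ to TRUE.

In particular its level is positive, and each level has at most one such literal.

Now take any level whose decision is on a label, and consider its first $H$-literal, if there is one. The reason of this literal cannot be outer, because that clause would already have been unit before the decision. So the reason is a link clause. Together with (∗), this proves part 2.

*Part 3.* By part 1, some label $y$ of type $\kappa$ was set to TRUE by a decision. At that time $\lambda(\kappa)$ was not FALSE, since otherwise the link clause of $y$ would have been unit. If it was TRUE, we are done. Suppose it was unassigned. If the level of $y$ contains an $H$-literal, we have just seen that the first one is implied by a link clause, and by (∗) it is $\lambda(\kappa)$. If the level contains no $H$-literal, the link clause of $y$ stays unit. Then there is no later decision, and $\lambda(\kappa)$ is unassigned on $\tau$.

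*Part 4.* Suppose the source clause $P(m,c)$ is unit or falsified under $\tau$. Choose $a$ such that $\lambda(c,a)$ is not FALSE on $\tau$. At least $k+1$ labels of $B(m,c,a)$ are FALSE. By admissibility one of them, say $s$, was set by implication. The reason of $\neg s$ is not a link clause, by the choice of $a$, so it is inner.

Starting from this reason, work backward along the trail and resolve away every literal other than $\neg s$ whose negation has an inner reason. The result is an inner clause $D$ containing $\neg s$. Each of its other literals was falsified by a decision or by a link clause.

The second case cannot occur. Such a literal would be a positive label of some type $\kappa$ with $\lambda(\kappa)$ FALSE. By Lemma 2, $D$ would then contain $\neg y$ for some label $y$ of type $\kappa$. If $y=s$, this contradicts the choice of $a$. Otherwise $y$ is TRUE, which contradicts part 3.

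Thus all literals of $D$ other than $\neg s$ are negations of decisions. By admissibility, $D$ has at most $k$ positive labels from each block. By Lemma 2, every column other than $c$ has a label set to TRUE by a decision.

Consider the moment just before the last decision of $\tau$. All but at most two columns already have a TRUE label. Each $x_i$ is linked to three columns, and no link clause is unit or falsified at this moment. So all of $x_1,\dots,x_n$ are assigned. But then a clause of $H$ is falsified, contradicting greediness. □

The learning scheme has played no role so far. It enters in the last case of the next proof.

**Lemma 4.** *Consider a conflict on an admissible trail for a separated set. Its falsified clause is inner or outer, and all clauses of a UIP-bounded analysis are of the same kind. In the outer case, all reasons used are outer.*

*Proof.* The clause $D_0$ is not a link clause, by Lemma 3(3), and not a source clause, by Lemma 3(4).

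Suppose $D_i$ is inner. The reason of the pivot is inner or a link clause. If it were a link clause, $D_i$ would contain a positive label of a type $\kappa$ with $\lambda(\kappa)$ FALSE. By Lemma 2, $D_i$ would also contain a negated label of type $\kappa$. That label is TRUE because $D_i$ is falsified, contradicting Lemma 3(3). So the reason is inner, and so is $D_{i+1}$.

Suppose $D_i$ is outer. The reason of the pivot is outer or a link clause. If it were a link clause, the pivot would be the first $H$-literal of a positive level, by Lemma 3(2). Since $D_i$ contains only $H$-literals, this violates Definition 5. So the reason is outer, and so is $D_{i+1}$. □

It follows that the solver has to refute $H$.

**Theorem 1.** *Let $H$ be as in Definition 2, with $h$ variables in all. Every UIP-bounded proof of $F_k(H)$ whose trails are admissible has at least $(\mathcal C_{\mathsf{RES}}(H)-|H|)/h$ conflicts. This applies in particular to every UIP-bounded $(\mathbf 1,k)$-limited proof.*

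*Proof.* By Lemma 4 and induction, every clause set in the proof is separated. Each learned outer clause is derived in at most $h$ steps from $H$ and earlier learned outer clauses.

The last trail has no decisions, so by Lemma 3(1) it makes no label TRUE. By Lemma 2 it falsifies no inner clause, so its falsified clause is outer. By Lemma 3(2), all its $H$-literals have outer reasons. Resolving on them gives $\Lambda$ in at most $h$ steps. A proof with $r$ conflicts thus yields a RES refutation of $H$ of size at most $|H|+rh$. □

Taking $F_0(H_n)$ and using Propositions 1 and 2 gives the main separation.

**Theorem 2.** *There are 4-CNF formulas with $N=\Theta(n^2)$ variables and $O(N)$ clauses that have Davis-Putnam refutations of size $O(N)$ and width at most 5, but for which every UIP-bounded proof whose decisions are all TRUE has $2^{\Omega(\sqrt N)}$ conflicts. After negating every variable, the same holds for proofs whose decisions are all FALSE.*

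## 6. Escaping the Lower Bound

We now examine three changes that a solver could make: more discrepancies, a different phase, and a different learning scheme.

### 6.1 One More Discrepancy

The number $k$ in Theorem 1 is exact.

**Theorem 3.** *For every $k\ge0$, the formula $F_k(H_n)$ has $O(n^2(k+1)^2)$ clauses and the following properties.*

1. *Every UIP-bounded $(\mathbf 1,k)$-limited proof has $2^{\Omega(n)}$ conflicts.*
2. *For any asserting scheme and any propagation order, there is a $(\mathbf 1,k+1)$-limited proof with $(n(k+1))^{O(1)}$ conflicts.*

*The implied constants do not depend on $k$.*

*Proof.* Part 1 follows from Theorem 1 and Proposition 1.

For part 2, list the clauses $Q(u)$ in decreasing order of the row of $u$, and end with $\Lambda$. Let $u\in B(t+1,c,a)$ with $c\le t$. When $Q(u)$ is falsified, the precedence clauses set all labels of $(t+1,t+1)$ to FALSE. The earlier clauses of the list then set the rest of column $t+1$ to FALSE, row by row, and this falsifies its source clause. In the same way, the target clauses and the full list falsify the source clause of column 1.

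The list is therefore a propagation refutation. Each $Q(u)$ has $k+1$ positive literals, so Lemma 1 applies. □

### 6.2 Other Phases

**Proposition 5.** *For any asserting scheme and any propagation order, $F_k(H_n)$ has a $(\mathbf 0,0)$-limited proof with $(n(k+1))^{O(1)}$ conflicts.*

*Proof.* For $t=m-1,\dots,1$ and $c\le t$, let $u_1,\dots,u_r$ be the labels of $(t+1,c)$. List the clauses $P(t,c)\vee u_1\vee\dots\vee u_j$ for $j=r-1,\dots,0$. When one of them is falsified, the preceding clause implies $u_{j+1}$; for $j=r-1$, the clause $P(t+1,c)$ does so. The precedence clauses then falsify $P(t+1,t+1)$. Finally, $\Lambda$ follows from $P(1,1)$ and the target clauses. This propagation refutation has no negative literals, so Lemma 1 applies. □

On the unsatisfiable formulas of Theorem 2, reversing the default value thus changes the optimal number of 1UIP conflicts from exponential to polynomial. In general, however, it is not enough to try both defaults, or to draw a static phase at random.

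**Corollary 1.** *There are formulas with $O(n^4)$ clauses and Davis-Putnam refutations of size $O(n^4)$ that have the following property. For $\alpha=\mathbf 0$, for $\alpha=\mathbf 1$, and for all but a $2^{-\Omega(n)}$ fraction of all phases $\alpha$, every UIP-bounded $(\alpha,0)$-limited proof has $2^{\Omega(n)}$ conflicts.*

*Proof.* Take $F_k(H_n)$ with $k=n\ge3$, and replace two labels of each block by their negations throughout. Undoing this renaming turns a phase $\alpha$ into a phase $\alpha'$ for $F_k(H_n)$. Blocks have at most $k+2$ labels. So if $\alpha'$ makes at least two labels of each block TRUE, every trail without discrepancies is admissible and Theorem 1 applies.

Both constant phases $\alpha$ meet this condition, since blocks have at least four labels. A uniformly random phase fails on a given block with probability at most $(k+3)2^{-(k+1)}$, and there are $O(n^2)$ blocks. □

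### 6.3 The rel-sat Scheme

By resolving past the first UIP, rel-sat can turn a conflict in $H$ into a clause that sets a label to FALSE. That clause can take the place of a discrepancy.

**Theorem 4.** *There are 4-CNF formulas with $N$ variables that have $(\mathbf 1,0)$-limited rel-sat proofs with $O(N)$ conflicts, for a suitable propagation order, while every UIP-bounded $(\mathbf 1,0)$-limited proof has $2^{\Omega(\sqrt N)}$ conflicts.*

*Proof.* Let $k=0$ and $m=3n$. For each label $p$ in rows $2,\dots,m-1$, of type $\kappa$ say, take new variables $g_p,z_p$ and add to $H_n$ the clauses
$$(\neg g_p\vee\neg\lambda(\kappa)\vee z_p),\qquad(\neg g_p\vee\neg\lambda(\kappa)\vee\neg z_p).$$
Call the result $H'_n$. Setting all $g_p$ to FALSE shows that $\mathcal C_{\mathsf{RES}}(H'_n)\ge\mathcal C_{\mathsf{RES}}(H_n)$. Theorem 1 then gives the lower bound for $F_0(H'_n)$, which has $N=\Theta(n^2)$ variables.

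The rel-sat proof has two stages. During the first, level 0 contains only the negated labels of row 1. For each $p$ as above, decide $g_p$, which implies nothing. Then decide $p$ and propagate $\lambda(\kappa)$ and $z_p$ to reach a conflict. The rel-sat clause is $(\neg g_p\vee\neg p)$.

The second stage learns the clauses $Q(u)=(\neg u\vee p)$ in decreasing order of the row of $u$. Let $p$ lie at node $(t,c)$. If $t=1$, then $p$ is FALSE at level 0. Otherwise decide $g_p$, which implies $\neg p$.

Any further propagation at this point uses earlier clauses $Q(u')$ to set labels of column $c$ to FALSE. It leaves $u$ unassigned, since $Q(u)$ has not been learned. It also leaves a source block of column $c$ unassigned: the block of the type other than that of $u$ if $t>1$, and the block of the type of $u$ if $t=1$. So no source clause becomes unit, no label becomes TRUE, and there is no conflict.

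Now decide $u$. Use the precedence clauses and the earlier clauses $Q(u')$ to set column $t+1$ to FALSE, and take its source clause as the conflict. The rel-sat clause is $Q(u)$.

When all $Q(u)$ have been learned, propagation along column 1 gives a conflict at level 0. Each stage uses at most one conflict per label. □

## 7. Conclusion

The signs in a branching sequence affect which proofs a 1UIP solver can produce, even with restarts and perfect variable selection. Each additional simultaneous decision against the default can shorten proofs exponentially. The cause is a feature usually counted in favor of 1UIP, that its learned clauses stay close to the conflict. On our formulas this keeps conflicts in one part from ever producing the assignments needed in the other.

The lower bounds rely on greedy propagation and on a bounded number of departures from a static phase. They do not cover phase saving, preprocessing or inprocessing.

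Three questions remain. First, Corollary 1 defeats almost every phase, but Proposition 5 shows that our formulas always have a good one. Is there a formula that is easy for RES and hard for 1UIP under *every* static phase? Second, Theorem 4 shows that rel-sat can escape the construction. Does it, or any other asserting scheme, polynomially simulate RES with constant polarity? Third, can the exponent $\sqrt N$ in Theorem 2 be raised to nearly $N$?
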